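# Covariate Screening for Support Vector Machine by Order of Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate models for averaging support vector machines (SVMs) can be built by ranking the covariates in the order in which they enter the $L_1$-penalised solution path. This presupposes that they enter one at a time. We show that they do so at every knot except the first, and we determine the number $N$ that are tied there. With $n$ fair-coin labels and $p$ independent, uninformative, sub-Gaussian covariates, $N/(\log n\log p)$ converges to a $\chi^2_1$ variable. For Gaussian covariates and larger class imbalance, $N$ is given by a scalar equation. At a fixed unequal class ratio with $p/n\to\infty$, it is proportional to $n$ when the signal is below an explicit constant, and without signal it is asymptotic to the size of the majority class. We also find a sharp condition for the informative covariates to precede all others. The ranking can fail where marginal screening succeeds, and discarding the surplus observations of the larger class repairs it.

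## 1. Introduction

The $L_1$-penalised SVM (Bradley and Mangasarian, 1998) is a standard tool for selecting covariates in classification. Zhu et al. (2003) gave an algorithm for its solution path, Dedieu et al. (2022) developed column generation methods for large problems, and Peng et al. (2016) bounded its estimation error at a suitably chosen penalty. Zou et al. (2021) used the path for screening. They rank the covariates by the penalty at which each first becomes active, form nested models from this ranking, and average the fitted SVMs with cross-validated weights. Their optimality theorem takes the candidate models as given, so the ranking itself is not analysed.

For least squares, rankings of this kind are well understood. Su et al. (2017) described how false discoveries accumulate along the lasso path, and Su (2018) located the first spurious variable. The hinge loss raises an earlier question: does the path define an order at all? At the intercept-only fit, the entire majority class sits on the kink of the loss. Rifkin et al. (1999) characterised the samples for which the SVM stays at this degenerate fit. Zhu et al. (2003) noted that leaving it requires a separate linear programme, whose solution may involve several covariates. We know of no result on how many, or on the consequences for screening.

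We make two contributions. The first is to find the size $N$ of the initial tie. When no covariate is informative, the answer is as follows, where $\Delta$ is the difference between the class sizes.

| Class sizes | Covariates | Size of the tie |
|---|---|---|
| exactly equal | any joint density | $N=1$ |
| set by a fair coin | sub-Gaussian | $N/(\log n\log p)\to\chi^2_1$ |
| $\Delta\sim n^a$, $1/2<a<1$ | Gaussian, $p\sim n^b$, $b>2a-1$ | $N\sim2(1-a)(b-2a+1)n^{2a-1}\log^2n$ |
| fixed unequal ratio | Gaussian, $p/n\to\infty$ | $N\sim$ size of the majority class |

The second is to find when the informative covariates all enter before the uninformative ones. With fair-coin labels, sampling imbalance alone destroys the usual sharp threshold at $\sqrt{2\log p/n}$. With a fixed unequal class ratio, the signal must exceed a constant, however large the sample.

The first knot is the value of a random zero-sum game, and $N$ is the support size of an optimal strategy. Supports in games over two simplices were studied by Berg and Engel (1998), Jonasson (2004) and Zhou (2026). Our game is played over a hypersimplex and an $L_1$ ball, and its support ranges from polylogarithmic to linear in $n$. Part of our analysis uses the auxiliary problem of Gordon (1988) and Thrampoulidis et al. (2015) together with the Kac–Rice formula, which Asgari et al. (2025) applied to smooth empirical risks.

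Section 2 defines the entry order, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2. Model setup and screening method

### 2.1 SVM and the order of entry

Let $y_i\in\{-1,1\}$ and
$$x_i=y_i\mu+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where $\mu_j\ne0$ exactly for $j\le q$, and the errors are independent of the labels. We condition on the labels unless they are said to be random. After reordering, and changing the signs of $y$ and $\mu$ if necessary, $y_i=1$ for $i\le M$ and $y_i=-1$ for the other $m$ observations, with $1\le m\le M$. Put $\Delta=M-m$.

The $L_1$-penalised SVM solves
$$\min_{\beta_0,\beta}\ \sum_{i=1}^n\{1-y_i(\beta_0+x_i^\top\beta)\}_++\lambda\|\beta\|_1. \tag{1}$$
The *entry point* $\lambda_j$ is the supremum of those $\lambda>0$ for which some solution has $\beta_j\neq0$, and is zero if there are none. Algorithm 1 of Zou et al. (2021) sorts the covariates by a grid approximation to $\lambda_j/n$.

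### 2.2 The first block

Define
$$\lambda^*=\max_j\lambda_j,\qquad S=\{j:\lambda_j=\lambda^*>0\},\qquad N=|S|.$$
We call $S$ the *first block*. No refinement of the grid can order its members.

Let $Z$ have rows $y_ix_i^\top$, and write
$$\mathcal A=\{\alpha\in[0,1]^n:y^\top\alpha=0\},\qquad Q=\{\alpha\in\mathcal A:\mathbf 1^\top\alpha=2m\},\qquad F(\alpha)=\{i:0<\alpha_i<1\}.$$
On $Q$, every minority weight is one and the majority weights sum to $m$. The dual of (1) maximises $\mathbf 1^\top\alpha$ over $\mathcal A$ subject to $\|Z^\top\alpha\|_\infty\le\lambda$. The first knot is governed by the game
$$\min_{\alpha\in Q}\ \max_{\|v\|_1\le1}\ \alpha^\top Zv. \tag{2}$$

## 3. Theoretical properties

### 3.1 Notations and technical conditions

Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. We write $\|\cdot\|$ for the Euclidean norm and $\eta(x;t)=\operatorname{sign}(x)(|x|-t)_+$ for coordinatewise soft thresholding. Put
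$$\nu=2m\mu,\qquad w=M\phi\{\Phi^{-1}(m/M)\},\qquad \mu_c(r)=\frac{\phi\{\Phi^{-1}(r)\}}{2r},$$
with $w=0$ when $\Delta=0$.

**Condition 1.** The $\varepsilon_{ij}$ are independent. They are standard normal for $j\le q$. For $j>q$ they have a common, fixed, sub-Gaussian density with mean zero and variance one.

**Condition 2.** The number $q\ge0$ is fixed, $\|\mu\|$ is bounded and $\liminf m/n>0$.

**Condition 3.** $\liminf\log p/\log n>0$ and $\log p=O(n^{1/10})$.

**Condition 4.** All the $\varepsilon_{ij}$ are standard normal.

Condition 1 excludes correlation between the errors, which is the familiar cause of screening failures. It allows the uninformative covariates to be bounded. Condition 3 allows $p$ to be much smaller or much larger than $n$. Condition 4 gives the uncorrelated version of DGP1 in Zou et al. (2021), and is not needed for Theorem 1.

When $\Delta>0$ we need some deterministic functions. For $k>0$ let $A_k=\min\{1,(c-\xi)_+/k\}$, where $c=c(k)$ is chosen so that $\mathbb EA_k=m/M$. Set
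$$s(k)=M\{\Phi(c)-\Phi(c-k)\},\qquad W(k)=s(k)/k,\qquad V(k)=m+M\,\mathbb EA_k^2.$$
For $s>0$ let $B(s)=p\,\mathbb E(|\xi|-t)_+^2$, where $t\ge0$ solves $\Pr(|\xi|>t)=\min(s/p,1)$. If $\|\nu\|<w$, the equation
$$D(k):=W(k)^2-V(k)B\{s(k)\}=\|\nu\|^2 \tag{3}$$
has a unique root $k^*$, as shown in Section A.3. Write $s^*=s(k^*)$.

### 3.2 Theoretical results

**Lemma 1.** *If $Z$ has a joint density, the following hold almost surely. The value of (2) is $\lambda^*$. If $\lambda^*>0$, then (2) has a unique saddle point $(\alpha,v)$, and*
$$S=\operatorname{supp}(v)=\{j:|(Z^\top\alpha)_j|=\lambda^*\},\qquad N=\max\{|F(\alpha)|,1\}.$$
*No two covariates share an entry point in $(0,\lambda^*)$.*

The description of the first step is essentially that of Zhu et al. (2003). The lemma shows that the first block is the only tie among the covariates that enter, that $N\le M$, and that $N=1$ if $\Delta=0$. Equal class *probabilities* give a very different answer.

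**Theorem 1.** *Let the labels be independent fair coins and let Conditions 1–3 hold. Suppose that, for fixed $\delta_1,\dots,\delta_q>0$,*
$$\sqrt n\,|\mu_j|=\sqrt{2\log p}+\delta_j\sqrt{\log n},\qquad j\le q. \tag{4}$$
*Then*
$$\frac N{\log n\,\log p}=\Big(\frac{\Delta^2}n-\|\delta\|^2\Big)_++o_p(1)\ \xrightarrow{d}\ (\chi_1^2-\|\delta\|^2)_+.$$
*In particular, the limit is $\chi^2_1$ when $q=0$.*

The limit does not depend on the law of the uninformative covariates. The next theorem treats larger imbalances.

**Theorem 2.** *Let Conditions 1–4 hold, and suppose that either*

*(i) $q=0$ and $\Delta/\sqrt n\to\infty$; or*

*(ii) $\mu_1,\dots,\mu_q$ are fixed, $m/M\to r\in(0,1)$ and $0<\|\mu\|<\mu_c(r)$.*

*If $\limsup s^*/p<1$, which is automatic when $p\ge n$, then $N/s^*\to1$ in probability. In case (ii), moreover, $s^*\asymp n$, and $S$ contains $\{1,\dots,q\}$ with probability tending to one.*

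**Corollary 1.** *Under Conditions 1–4, the following hold, with limits in probability.*

*(a) If $q=0$, $\Delta\sim n^a$ and $p\sim n^b$, where $1/2<a<1$ and $b>2a-1$, then*
$$N/(n^{2a-1}\log^2n)\to2(1-a)(b-2a+1).$$

*(b) In case (ii) with $p/n\to\infty$, we have $N/M\to\Phi(c)-\Phi(c-k)$, where*
$$\frac1k\int_{c-k}^c\Phi(x)\,dx=r,\qquad\frac{\Phi(c)-\Phi(c-k)}k=2r\|\mu\|.$$

*(c) If $q=0$, $m/M\to r\in(0,1)$ and $p/n\to\infty$, then $N/M\to1$. If also $\log p/\log n\to\infty$, then $\Pr(N=M)\to1$.*

For a sense of scale, with $p=1000$, classes of sizes 240 and 160, and no signal, equation (3) gives $s^*\approx80$.

In case (ii), each informative covariate has a two-sample statistic of order $\sqrt n$, yet it is tied with order $n$ uninformative ones. If ties are broken at random, then with probability tending to one no nested candidate model of size $o(n)$ contains an informative covariate. This includes every model size allowed by Zou et al. (2021), who require $O(n^\kappa)$ with $\kappa<1/5$.

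We now consider the event that the ranking is correct,
$$\mathcal O=\Big\{\min_{j\le q}\lambda_j>\max_{j>q}\lambda_j\Big\}.$$
Define the noise level $\ell=2\sqrt{m\log p}$ and $\Lambda=\inf\{\lambda\ge0:\|\eta(\nu;\lambda)\|\le w\}$.

**Theorem 3.** *Let Conditions 1–4 hold, with $q\ge1$ and any $\Delta\ge0$.*

*(a) If $(\Lambda-\ell)/\sqrt n\to-\infty$, then $\Pr(\mathcal O)\to0$.*

*(b) If $(\Lambda-\ell)/\sqrt n\to\infty$ and $\{2\Phi(-\|\mu\|)\min_{j\le q}|\nu_j|-\ell\}/\sqrt n\to\infty$, then $\Pr(\mathcal O)\to1$.*

The second requirement in (b) is of the usual kind: each signal must clear the noise level. The requirement on $\Lambda$ comes from the kink. It says that the excesses over the noise level must jointly have Euclidean norm greater than $w$.

**Corollary 2.** *Let Conditions 1–4 hold with $q\ge1$.*

*(a) With fair-coin labels and signals (4), $\Pr(\mathcal O)\to\Pr(\chi_1^2<\|\delta\|^2)$.*

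*(b) With fixed signals and $m/M\to r\in(0,1)$, $\Pr(\mathcal O)$ tends to one if $\|\mu\|>\mu_c(r)$ and to zero if $\|\mu\|<\mu_c(r)$.*

*(c) In both settings, $\Pr(\mathcal O)\to1$ if $\Delta$ majority observations, chosen without reference to the covariates, are deleted before solving (1).*

Ranking by the absolute difference of class means succeeds in both settings, since for $j>q$ these differences are uniformly at most $\sqrt{2\log p}$ standard errors with probability tending to one. In setting (a), deleting only $O_p(\sqrt n)$ observations raises the limiting success probability of the path from any value in $(0,1)$ to one.

## 4. Concluding remarks

The $L_1$-SVM path opens with a tie whose size is governed by the difference between the class counts. Equalising the counts before screening removes it. The candidate models can still be fitted and weighted on the full sample.

These results concern the ranking, and do not contradict optimality theorems for a given list of models. When $\|\mu\|<\mu_c(r)$, the population SVM itself has zero slope, so a correct ranking would not by itself improve an unweighted SVM fit. In Theorem 1 and Corollary 2(a), by contrast, the population is balanced and the effect is due entirely to sampling. We have not treated correlated errors, or non-Gaussian covariates in Theorems 2 and 3.

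## Appendix A

Limits are as $n\to\infty$, "w.h.p." means with probability tending to one, and $C$ denotes a constant that may change from line to line.

### A.1 Proof of Lemma 1

Two general position properties hold almost surely.

**(P1)** Every square submatrix of $Z$ is invertible. If $\beta$ has $s\ge1$ non-zero entries, then $Z\beta$ agrees with a multiple of $\mathbf 1$ in at most $s$ coordinates, and with an element of $\operatorname{span}(\mathbf 1,y)$ in at most $s+1$. This holds because the relevant minors are non-zero polynomials in $Z$.

**(P2)** For $\alpha\in\mathcal A$ and $\lambda>0$, at most $\max\{|F(\alpha)|,1\}$ indices satisfy $|(Z^\top\alpha)_j|=\lambda$. Indeed, the smallest face of $\mathcal A$ containing $\alpha$ spans a linear space of at most that dimension. If a set $J$ of columns is larger, the image of this space under $Z_{\cdot J}^\top$ contains a given sign vector with probability zero. There are finitely many faces, sets and sign vectors.

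By duality, the hinge loss minimised over $\beta_0$ equals $\max_{\alpha\in\mathcal A}(\mathbf 1^\top\alpha-\alpha^\top Z\beta)$. This is at least $2m-\min_{\alpha\in Q}\alpha^\top Z\beta$, with equality for small $\beta$. Hence $\beta=0$ is the only solution when $\lambda$ exceeds the value of (2), and is not a solution below that value. So the value is $\lambda^*$. If $\lambda^*>0$, every solution at $\lambda^*$ is a non-negative multiple of an optimal $v$.

Let $(\alpha,v)$ be any saddle point, $F=F(\alpha)$ and $J=\{j:|(Z^\top\alpha)_j|=\lambda^*\}$. Then $\operatorname{supp}(v)\subseteq J$, and $Zv$ is constant on $F$. By (P1) and (P2),
$$|\operatorname{supp}(v)|\le|J|\le\max(|F|,1)\le|\operatorname{supp}(v)|.$$
Thus all optimal $v$ have support $J$ and the same signs. Take $\alpha$ in the relative interior of its optimal set, so that all optimal weights agree with it outside $F$. If $F$ is empty, uniqueness follows. Otherwise $Z_{FJ}$ is invertible, and this determines both $\alpha_F$ and $v$.

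In a parametric linear programme, solutions at parameters sufficiently close to a given $\lambda>0$ are also solutions at $\lambda$. Applying this at $\lambda^*$ gives $S=\operatorname{supp}(v)$.

Now let $0<\lambda<\lambda^*$, let $\beta'\ne0$ be a solution at a slightly larger parameter, and let $\alpha$ be dual optimal at $\lambda$. Since $\beta'$ is also a solution at $\lambda$, the points in $F(\alpha)$ lie on its margin, and $|F(\alpha)|\le|\operatorname{supp}(\beta')|+1$ by (P1). The dual constraints are active on $\operatorname{supp}(\beta')$ and on the disjoint set $\{j:\lambda_j=\lambda\}$. By (P2), the latter has at most one element. ∎

### A.2 Proof of Theorem 1

By Skorokhod's representation, it suffices to treat fixed labels with $\Delta/\sqrt n\to\zeta$, where $\zeta>0$ and $\zeta\ne\|\delta\|$. Define
$$T=n^{-1/2}\Big(\nu+\sum_{i\le n}y_i\varepsilon_i\Big),\qquad \mathcal K=\Big\{n^{-1/2}\sum_{i\le M}\theta_i\varepsilon_i:\ \theta\in[0,1]^M,\ \sum_i\theta_i=\Delta\Big\}.$$
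Substituting $\theta_i=1-\alpha_i$ gives
$$t^*:=\lambda^*/\sqrt n=\min_{u\in\mathcal K}\|T-u\|_\infty.$$
The support function $H(v)$ of $\mathcal K$ is $n^{-1/2}$ times the sum of the $\Delta$ largest of the $\varepsilon_i^\top v$, $i\le M$. Put $L=\log(M/\Delta)$ and $R=\zeta\sqrt{\log n}$, so that $R\sim\Delta\sqrt{2L/n}$.

Call a vector $f$ *sparse* if it has at most $n^{1/8}$ non-zero entries, and *flat* if $\max_{j>q}|f_j|\le(\log p)^{-1/4}$. On such vectors $\mathcal K$ acts like a ball of radius $R$. The use of exponential tilting to locate a random polytope goes back to Dyer et al. (1992).

**Lemma 2.** *For each $\epsilon\in(0,1)$, the following hold w.h.p.*

*(A) If $f$ is sparse and flat, and $u^\top f\ge\|f\|^2$ for some $u\in\mathcal K$, then $\|f\|\le(1+\epsilon)R$.*

*(B) If $f$ is flat with $\|f\|\le(1-\epsilon)R$, then $H(v)\ge f^\top v$ for every sparse $v$.*

**Proof.** We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). If a class of sets has at most $\mathcal N$ traces on any $2M$ points, then with probability at least $1-1/n$ every set $E$ in the class satisfies
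$$\tfrac12M\Pr(\varepsilon_1\in E)-K\le\#\{i\le M:\varepsilon_i\in E\}\le2M\Pr(\varepsilon_1\in E)+K, \tag{5}$$
where $K=C\log(n\mathcal N)$. For half-spaces with sparse normals, $K=O\{n^{1/8}\log(np)\}=O(n^{9/40})$. Also, w.h.p., $\max_i|\varepsilon_i^\top v|=O(n^{9/80})$ uniformly over sparse unit vectors. The product of these two bounds is $o(\Delta)$.

For (A), we may suppose $\|f\|\ge R$. Put $v=f/\|f\|$ and $X=\varepsilon_1^\top v$. Since $\sqrt{2L}\max_{j>q}|v_j|\to0$ and the first $q$ coordinates are Gaussian,
$$\log\mathbb Ee^{\sqrt{2L}X}=\{1+o(1)\}L$$
uniformly. Chernoff's bound gives $\mathbb E(X-a)_+\le e^{-L}$ for some $a=\{1+o(1)\}\sqrt{2L}$. Integrating (5),
$$\sqrt n\,H(v)\le\Delta a+\sum_{i\le M}(\varepsilon_i^\top v-a)_+\le\Delta a+2\Delta+o(\Delta).$$
Hence $\|f\|\le H(v)\le\{1+o(1)\}R$.

For (B), tilt each coordinate of $\varepsilon_1$ exponentially so that the mean vector becomes $\sqrt nf/\Delta$. The tilts of the non-Gaussian coordinates tend to zero uniformly. Under the tilted law, the log-likelihood ratio therefore has variance $O(L)$ and mean
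$$\{1+o(1)\}n\|f\|^2/(2\Delta^2)\le\{(1-\epsilon)^2+o(1)\}L.$$
For a unit vector $v$, the variable $\varepsilon_1^\top v$ has tilted variance near one and bounded fourth central moment. By the Paley–Zygmund inequality, it exceeds its tilted mean with probability bounded away from zero. Changing the measure back,
$$\Pr(\varepsilon_1^\top v\ge\sqrt nf^\top v/\Delta)\ge e^{-(1-\epsilon)L}\gg\Delta/M.$$
If $v$ is sparse, (5) places at least $\Delta$ observations in this half-space. This proves (B). ∎

Let $(\alpha,v)$ be a saddle point of (2), and let $u\in\mathcal K$ correspond to $\alpha$. Lemma 2 gives two tests, valid whenever the vectors involved are sparse and flat:
$$\|\eta(T;t)\|>(1+\epsilon)R\ \Longrightarrow\ t^*>t, \tag{6}$$
$$1\le N\le n^{1/8}\ \text{ and }\ \|\eta(T_S;t)\|\le(1-\epsilon)R\ \Longrightarrow\ t^*\le t. \tag{7}$$
For (6), if $t^*\le t$ then $f=\eta(T;t)$ satisfies $u^\top f\ge\|f\|^2$, contrary to (A). For (7), apply (B) with $f=\eta(T_S;t)$, extended by zero, to obtain $t^*=T^\top v-H(v)\le(T-f)^\top v\le t$.

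For $j\le q$ we have $|T_j|=\sqrt n|\mu_j|+O_p(1)$. The other $T_j$ are independent and identically distributed. By Cramér's theorem (Petrov, 1975, Chapter VIII), they satisfy $\Pr(|T_j|>t)\sim\Pr(|\xi|>t)$ uniformly for $t=o(n^{1/6})$. In particular, $\max_{j>q}|T_j|\le\sqrt{2\log p}$ w.h.p.

**Case 1: $d:=\zeta^2-\|\delta\|^2>0$.** Let $N_0=d\log n\log p$, define $t_0$ by $p\Pr(|\xi|>t_0)=N_0$, and set $t_z=t_0+z/t_0$. Then $t_0=\sqrt{2\log p}+O(\log\log p/\sqrt{\log p})$. For fixed $z$, Mills' ratio and Chebyshev's inequality, with the uninformative $|T_j|$ truncated at $2t_0$, give
$$\#\{j:|T_j|>t_z\}=\{e^{-z}+o_p(1)\}N_0,\qquad\|\eta(T;t_z)\|^2=\{\|\delta\|^2+de^{-z}+o_p(1)\}\log n. \tag{8}$$
The vector $\eta(T;t_z)$ is sparse and flat w.h.p.

*Step 1.* By (6) and (8), $t^*>t_{-z}$ w.h.p. for every $z>0$. In particular $\lambda^*>0$.

*Step 2.* Fix $z>0$ and let $E=\{j\in S:|T_j|\le t_{-2z}\}$. On $E$ we have $|u_j|\ge z/t_0$, because $|T_j-u_j|=t^*$. For any $E'\subseteq E$ of size at most $n^{1/8}/2$, apply (A) to
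$$f=\eta(T;t^*)+(z/t_0)\operatorname{sign}(u)\mathbf 1_{E'}.$$
This yields
$$\|\eta(T;t^*)\|^2+z^2|E'|/t_0^2\le\{\zeta^2+o_p(1)\}\log n. \tag{9}$$
Since $N_0=o(n^{1/8})$, it follows that $|E|=O_p(N_0)$ and that $N\le n^{1/8}$ w.h.p.

*Step 3.* Now (7) and (8) give $t^*\le t_{z'}$ w.h.p. for every $z'>0$. The first term of (9) is therefore $\{\zeta^2+o_p(1)\}\log n$, so $|E|=o_p(N_0)$. Thus $N\le\{e^{2z}+o_p(1)\}N_0$.

*Step 4.* Fix $\tau>0$, and suppose that $S$ omits at least $\tau N_0$ of the indices with $|T_j|>t_z$. For $z'>0$,
$$\|\eta(T_S;t_{-z'})\|^2\le\{\|\delta\|^2+de^{z'}-\tau dz^2/2+o_p(1)\}\log n.$$
For small $z'$, (7) then gives $t^*\le t_{-z'}$, contrary to Step 1. Hence $N\ge\{e^{-z}-\tau-o_p(1)\}N_0$. Letting $z,\tau\downarrow0$ proves $N/N_0\to1$ in probability.

**Case 2: $\zeta<\|\delta\|$.** By (6), $t^*>\sqrt{2\log p}+1$ w.h.p. So $|u_j|\ge1$ on $E=S\setminus\{1,\dots,q\}$. As in Step 2, apply (A) to $f=z(\log p)^{-1/2}\operatorname{sign}(u)\mathbf 1_{E'}$. This gives $|E|\le2\zeta^2z^{-2}\log n\log p$ w.h.p. for every fixed $z$. Let $z\to\infty$. ∎

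### A.3 Proofs of Theorem 2 and Corollary 1

Let $G=Z-\mathbf 1\mu^\top$, which has independent standard normal entries. On $Q$ we have $Z^\top\alpha=\nu+G^\top\alpha$. Write $\Pi_Q$ for Euclidean projection onto $Q$, and $\phi_d$ for the standard normal density on $\mathbb R^d$. The following lemma replaces $G$ by two vectors.

**Lemma 3.** *On $\{\lambda^*>0\}$, let $(\alpha,v)$ be the saddle point and $\sigma=\|\alpha\|$. After enlarging the probability space, there are $g\in\mathbb R^n$, $h\in\mathbb R^p$ and $k>0$ such that*
$$\alpha=\Pi_Q(-g/k),\qquad S=\{j:|\nu_j+\sigma h_j|>\lambda^*\},\qquad\|\eta(\nu+\sigma h;\lambda^*)\|=-g^\top\alpha. \tag{10}$$
*Uniformly over Borel sets $E\subseteq\mathbb R^{n+p}$,*
$$\Pr\{\lambda^*>0,\ (g,h)\in E\}\le n^2\int_E\phi_{n+p}+o(1). \tag{11}$$

**Proof.** *Construction.* Rescale $v$ so that $\|v\|=1$, and let $e=\operatorname{sign}(v_S)$. Let $U$ be the direction space of the smallest face of $Q$ containing $\alpha$. By Lemma 1, $\dim U=N-1$. With $P$ denoting orthogonal projection, put
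$$a=Gv,\qquad b=G^\top\alpha,\qquad\gamma=\alpha^\top Gv/\sigma,\qquad\omega=\|P_U\alpha\|^2/\sigma^2<1,\qquad\psi=P_{v^\perp}b_S/\sigma.$$
Let $\Xi(x)=1-\omega+\omega\|\psi\|^2/x$. Given the data, draw $\Gamma>0$ with density $x^{N-1}\exp(-x)\Xi(x)/I$, where
$$I=(N-1)!\,(1-\omega)+(N-2)!\,\omega\|\psi\|^2,$$
the second term being absent if $N=1$. Define $\kappa,\rho>0$ by $\kappa-\rho=\gamma$ and $\kappa\rho=\Gamma$, and set
$$k=\kappa/\sigma,\qquad g=a-k\alpha,\qquad h=b/\sigma+\rho v.$$
Then $g^\top\alpha=-\sigma\rho$ and $h^\top v=\kappa$. The saddle point conditions say that $-a$ is normal to $Q$ at $\alpha$ and that $\nu+b\in\lambda^*\partial\|v\|_1$. They give $\alpha=\Pi_Q(-g/k)$ and $\eta(\nu+\sigma h;\lambda^*)=\sigma\rho v$, and hence (10).

*Injectivity.* The same conditions make $(\alpha,v/\|v\|_1)$ a saddle point of
$$(\alpha',v')\mapsto\|v'\|g^\top\alpha'+\|\alpha'\|h^\top v'+\nu^\top v'$$
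on $Q\times\{\|v'\|_1\le1\}$. Indeed, the section in $\alpha'$ is strictly convex on $Q$ because $h^\top v>0$, and the section in $v'$ is concave because $g^\top\alpha<0$. Saddle points are interchangeable, so $(g,h)$ determines $\alpha$. It then determines $\rho$, $\lambda^*$, $v$, $\kappa$, $a$ and $b$ in turn.

*Density.* Fix the face, $S$ and $e$. Let $\alpha$ range over the relative interior of the face, and $v$ over the unit vectors with support $S$ and signs $e$. Saddle points of this type are the zeros of
$$\Psi(v,\alpha)=\big(P_UGv,\ P_{e^\perp}(\nu+G^\top\alpha)_S\big)$$
that satisfy the remaining optimality inequalities. The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4) states that, for non-negative weights $f$,
$$\mathbb E\sum_{z:\Psi(z)=0}f(z,G)=\int\mathbb E\big[|\det\Psi'(z)|f(z,G)\mid\Psi(z)=0\big]\,p_{\Psi(z)}(0)\,dz,$$
provided the smooth Gaussian field $\Psi$ has non-degenerate marginals and almost surely no singular zeros. Both requirements follow from the next two calculations and (P1). When $N=1$ there are no equations, and determinants are read as one.

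Let $\mathcal M$ be the restriction of $P_UG_{\cdot S}$ to $v^\perp\subset\mathbb R^S$. The derivative $\Psi'$ is block diagonal. At a zero $P_UGv=0$, so
$$|\det\Psi'|=(\det\mathcal M)^2\,\|v\|_1/\sqrt N.$$
For fixed $(v,\alpha)$, the vectors $a$ and $P_{v^\perp}b/\sigma$ are independent standard Gaussians. Passing from $P_{v^\perp}b_S$ to $P_{e^\perp}b_S$ multiplies their density by $\sqrt N/\|v\|_1$, which cancels the last factor above.

Condition on $(a,b)$, and choose an orthonormal basis of $U$ beginning with the direction of $P_U\alpha$. The rows of $\mathcal M$ are independent. The first has mean $\sqrt\omega\,\psi$ and covariance $(1-\omega)\mathrm{Id}$, and the others are standard Gaussian. Hence $\mathbb E\{(\det\mathcal M)^2\mid a,b\}=I$.

On the set where the optimality inequalities hold, $(v,\alpha,a,h_{S^c},\Gamma)$, with $a\in U^\perp$, therefore has density
$$\sigma^{1-N}\phi_n(a)\,\phi_{p-1}(P_{v^\perp}b/\sigma)\,\Gamma^{N-1}\exp(-\Gamma)\,\Xi(\Gamma).$$
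Direct expansion gives $\|g\|^2+\|h\|^2=\|a\|^2+\|P_{v^\perp}b\|^2/\sigma^2+2\Gamma$. Also $d\Gamma=(\kappa+\rho)\sigma\,dk$. With $k$ in place of $\Gamma$, the density becomes
$$\sqrt{2\pi}\,(\kappa+\rho)\,\phi_{n+p}(g,h)\cdot k^{N-1}\cdot\rho^{N-1}\sigma\,\Xi(\Gamma). \tag{12}$$

We show that the last two factors are Jacobians. At fixed $k$, the map $(\alpha,a)\mapsto g$ has Jacobian $k^{N-1}$. At fixed $g$, we have $\alpha=\alpha^\circ-P_Ug/k$ with $\alpha^\circ\perp U$ fixed. So $\sigma$, $\kappa$ and $\rho$ are functions of $k$, with
$$\sigma'=-\omega\sigma/k,\qquad\kappa'=(1-\omega)\sigma,\qquad(\sigma\rho)'=\kappa\sigma'.$$
Differentiate $\sigma h_S=\sigma\rho v+\lambda^*e-\nu_S$ and $v^\top h_S=\kappa$, using $h_S=\kappa v+\psi$. This gives
$$dh_S=\rho\,dv+(\omega/k)\psi\,dk+e\,d\lambda^*/\sigma,\qquad v^\top dh_S=(1-\omega)\sigma\,dk-\psi^\top dv.$$
The linear map $x+ce\mapsto(x,c\,v^\top e)$, for $x\perp v$, preserves volume. Thus $(v,k)\mapsto h_S$ has Jacobian
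$$\det\begin{pmatrix}\rho\,\mathrm{Id}&\omega\psi/k\\-\psi^\top&(1-\omega)\sigma\end{pmatrix}=\rho^{N-1}\sigma\,\Xi(\Gamma).$$

By injectivity, (12) shows that $(g,h)$ has density $\sqrt{2\pi}(\kappa+\rho)\phi_{n+p}$ on its range. Finally, $(\kappa+\rho)^2=\gamma^2+4\Gamma$, where $|\gamma|\le n\max_{ij}|G_{ij}|$ and $\mathbb E\Gamma\le n$. So $\sqrt{2\pi}(\kappa+\rho)\le n^2$ w.h.p., and (11) follows. ∎

**Proof of Theorem 2.** There are four steps.

*Step 1: the scalar equation.* Let $\mathcal I=\{c-k<\xi<c\}$. Then $\partial_kA_k=(c'-A_k)\mathbf 1_{\mathcal I}/k$ has mean zero, so $c'=\mathbb E(A_k\mid\mathcal I)\in(0,1)$. Hence $s'>0$, and $s$ increases from $0$ to $M$. Stein's identity gives $W=-M\,\mathbb E(\xi A_k)$. Differentiating,
$$V'=-2s\operatorname{Var}(A_k\mid\mathcal I)/k<0,\qquad(W^2)'=sV'. \tag{13}$$
Thus $W$ decreases from $w$ to $0$, while $m\le V\le2m$. Standard normal tail bounds give $B(s)\le s$ and, uniformly for $s<p$,
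$$B'(s)\asymp B(s)/s\asymp1/\{1+\log(p/s)\}. \tag{14}$$
Consequently
$$-D'=(s-B)|V'|+VB's'>0. \tag{15}$$
Since $D(0+)=w^2$ and $D(\infty)<0$, equation (3) has a unique root.

Write $W^*=W(k^*)$. We claim that $s^*\gg\log n$, that $W^{*2}\gg n\log n$, and that for each $\epsilon>0$ there is $c_\epsilon>0$ with
$$|D(k)-\|\nu\|^2|\ge c_\epsilon W^{*2}\quad\text{whenever }|s(k)/s^*-1|\ge\epsilon. \tag{16}$$

In case (i), $W^{*2}\asymp nB(s^*)$, and (16) follows from (14), (15) and $\limsup s^*/p<1$. Moreover
$$k^*=s^*/W^*\le C\sqrt{s^*\log p/n}. \tag{17}$$
We have $W(k)=M\phi(x)$ for some $x\in[c-k,c]$, and this interval contains $\Phi^{-1}(m/M)=O(\sqrt{\log n})$. So $W(k)\sim w$ whenever $k\sqrt{\log n}\to0$. If $B(s^*)=O(\log n)$ along a subsequence, then (14) and (17) would give
$$W^*\sim w\asymp\Delta\sqrt{1+\log(n/\Delta)}\gg\sqrt{n\log n},$$
contradicting $W^{*2}\asymp nB(s^*)$. This proves the claim in case (i).

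In case (ii), $W^*\asymp n$, so $k^*$ is bounded. By (13), $D\ge W^2-Vs\ge w^2-2ms$. Hence $s^*\ge(w^2-\|\nu\|^2)/(2m)\asymp n$, and $k^*$ is bounded away from zero. Near $k^*$, each of $s$, $s'$, $V$ and $|V'|$ is of order $n$. By (14) and (15), $-D'\asymp n^2$ there, which gives (16).

*Step 2: Gaussian estimates.* Let $(g,h)$ be standard Gaussian. For a suitable $C$, the following bounds hold simultaneously with probability at least $1-n^{-3}$. Here $J$ is any interval, $x$ is any real number, and $t\ge0$ is any threshold with $s_t:=p\Pr(|\xi|>t)\le2n$:
$$\Big|\sqrt{\#\{i\le M:g_i\in J\}}-\sqrt{M\Pr(\xi\in J)}\Big|\le C\sqrt{\log n},$$
$$\Big|\sum_{i\le M}g_i\mathbf 1(g_i<x)+M\phi(x)\Big|+\Big|\sum_{i>M}g_i\Big|\le C\sqrt{n\log n},$$
$$\Big|\sqrt{\#\{j:|h_j|>t\}}-\sqrt{s_t}\Big|+\Big|\|\eta(h;t)\|-\sqrt{B(s_t)}\Big|\le C\sqrt{\log n},$$
$$\|g\|_\infty+\max_{j\le q}|h_j|\le C\sqrt{\log n},\qquad\|h\|_\infty\le C\sqrt{\log p}.$$
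They follow from Bernstein's inequality, sub-Gaussian tail bounds and Gaussian concentration on quantile grids of size polynomial in $n$, with monotonicity between grid points. Call this set of $(g,h)$ the *good set*.

For any $k>0$, the majority coordinates of $\alpha(k)=\Pi_Q(-g/k)$ are $\min\{1,(\hat c-g_i)_+/k\}$ for some $\hat c$. Thus
$$\Delta=\frac1k\int_{\hat c-k}^{\hat c}\#\{i\le M:g_i>x\}\,dx.$$
Let $\Delta'$ be the same expression with the count replaced by $M\Pr(\xi>x)$. On the good set, $|\sqrt{\Delta'}-\sqrt\Delta|\le C\sqrt{\log n}$.

The sum of $\xi$ and an independent uniform variable on $[0,k]$ is log-concave. Its density, as a function of the quantile level, is therefore concave and non-negative. Since $\Delta'/\Delta\to1$ and $(M-\Delta')/(M-\Delta)\to1$, we obtain
$$M\{\Phi(\hat c)-\Phi(\hat c-k)\}=\{1+o(1)\}s(k).$$
Also, replacing $c$ by $\hat c$ changes $M\,\mathbb EA_k^2$ by at most $2|\Delta'-\Delta|$. The first two bounds defining the good set, the second averaged over $x\in[\hat c-k,\hat c]$, now give uniformly in $k$
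$$\begin{aligned}
\sqrt{|F\{\alpha(k)\}|}&=\{1+o(1)\}\sqrt{s(k)}+O(\sqrt{\log n}),\\
\|\alpha(k)\|^2&=\{1+o(1)\}V(k),\\
-g^\top\alpha(k)&=\{1+o(1)\}W(k)+O(\sqrt{n\log n}).
\end{aligned} \tag{18}$$

*Step 3: $\lambda^*>0$ w.h.p.* Gordon's inequality, in the form given by Thrampoulidis et al. (2015), implies for standard Gaussian $(g,h)$ that
$$\Pr\Big\{\min_{\alpha\in Q}\|\nu+G^\top\alpha\|<1\Big\}\le2\Pr\Big\{\min_{\alpha\in Q}\big(g^\top\alpha+\big\|\nu+\|\alpha\|h\big\|\big)\le1\Big\}.$$
Every point of $Q$ has the same norm as some $\alpha(k)$ with $0<k\le\infty$, and $\alpha(k)$ minimises $g^\top\alpha$ among points of that norm. So it suffices to take $\alpha=\alpha(k)$ on the right.

By (13), $W^2-s^*V$ is maximal at $k^*$. Hence $W^2\le\|\nu\|^2+s^*V$ for all $k$. We have $p\gg\log n$ and $\|\nu\|^2=O(np)$. By (18), the minimum on the right is at least
$$\inf_k\Big\{\sqrt{\|\nu\|^2+pV(k)}-\sqrt{\|\nu\|^2+s^*V(k)}\Big\}-o_p(\sqrt{np}).$$
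The infimum is of order $\sqrt{np}$, because $\limsup s^*/p<1$. This proves the step.

*Step 4: conclusion.* Take $(g,h,k)$ from Lemma 3. By (11) and Step 3, $(g,h)$ is in the good set w.h.p. Put $t=\lambda^*/\sigma$. By (10), $N$ differs from $\#\{j:|h_j|>t\}$ by at most $q$. As $N\le n$, we have $s_t\le2n$, and (18) gives
$$\sqrt N=\sqrt{s_t}+O(\sqrt{\log n})=\{1+o(1)\}\sqrt{s(k)}+O(\sqrt{\log n}). \tag{19}$$
Using (14), (18) and (19) in the last identity of (10),
$$W(k)=\{1+o(1)\}\big[\|\eta(\nu;\lambda^*)\|^2+V(k)B\{s(k)\}\big]^{1/2}+o(W^*). \tag{20}$$

If $s(k)\le(1-\epsilon)s^*$, then (20) gives $W(k)=O(W^*)$ and $D(k)\le\|\nu\|^2+o(W^{*2})$. Since $D$ is decreasing, this contradicts (16).

Hence $N>q$ by (19), and so $\lambda^*\le\sigma\|h\|_\infty=o(n)$. It follows in both cases that $\|\eta(\nu;\lambda^*)\|^2=\|\nu\|^2+o(W^{*2})$. If $s(k)\ge(1+\epsilon)s^*$, then $W(k)\le W^*$, and (20) again contradicts (16).

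Thus $s(k)/s^*\to1$, and (19) gives $N/s^*\to1$. In case (ii), $|\nu_j|\asymp n$ for $j\le q$, so these indices belong to $S$ by (10). ∎

**Proof of Corollary 1.** In (a), $w^2\sim2(1-a)\Delta^2\log n$ and $B(s^*)\le w^2/m=o(p)$. By (14) and (17), $s^*=o(p)$ and $k^*$ is polynomially small. Hence $W^*\sim w$. Also $V\sim n$, since $m+m^2/M\le V\le2m$, and $B(s)\sim s/\log(p/s)$ for $s=o(p)$. Solving (3) gives (a).

In (b) and (c), $B(s)\le B(M)=o(n)$ for $s\le M$. So $W^*/M\to2r\|\mu\|$, which gives the stated limits.

If $q=0$ and $\log p/\log n\to\infty$, then $s(k)\sim M$, and (20) gives $W(k)=O(n/\sqrt{\log p})$. Thus $k\gg\|g\|_\infty$. With $\bar g$ the mean of $g_1,\dots,g_M$, every majority coordinate of $\Pi_Q(-g/k)$ then equals $m/M-(g_i-\bar g)/k\in(0,1)$. Lemma 1 gives $N=M$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Let $\lambda^\circ$ be the value of (2) restricted to the first $q$ covariates. When it is positive, let $\alpha^\circ$ be the corresponding weights. Write $G_{i\cdot}$ and $G_{\cdot j}$ for the rows and columns of $G$. For a unit vector $v$ supported on $\{1,\dots,q\}$,
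$$\min_{\alpha\in Q}\alpha^\top Gv=\sum_{i>M}G_{i\cdot}v+\sup_c\Big\{mc-\sum_{i\le M}(c-G_{i\cdot}v)_+\Big\}=-w+O_p(\sqrt n).$$
The error is uniform in $v$, because the functions $(c-x^\top v)_+-c_+$ form a Vapnik–Chervonenkis class on $\mathbb R^q$ with envelope $\|x\|$. Therefore
$$\lambda^\circ=\max_{\|v\|_1\le1}(\nu^\top v-w\|v\|)+O_p(\sqrt n)=\Lambda+O_p(\sqrt n). \tag{21}$$

(a) On $\mathcal O$, the first block is a non-empty subset of $\{1,\dots,q\}$. So $\lambda^*=\lambda^\circ$, and the weights of the full saddle point are $\alpha^\circ$. This vector is independent of the uninformative columns, and $2m-q\le\|\alpha^\circ\|^2\le2m$ by Lemma 1. Dual feasibility then requires
$$\lambda^\circ\ge\max_{j>q}|G_{\cdot j}^\top\alpha^\circ|=\ell+O_p(\sqrt n).$$
By (21), this has probability tending to zero.

(b) We use a primal–dual witness argument, as in Wainwright (2009), uniformly along the path. For $J\subseteq\{1,\dots,q\}$, let $\mathcal H_J$ consist of those $\alpha\in\mathcal A$ for which there are a non-zero $\beta$ supported in $J$ and numbers $c_1,c_{-1}$ such that
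$$\alpha_i=1\text{ if }(Z\beta)_i<c_{y_i},\qquad\alpha_i=0\text{ if }(Z\beta)_i>c_{y_i}.$$
This set depends only on the columns in $J$. It contains every dual solution paired with a non-zero primal solution supported in $J$. For $J=\{1,\dots,q\}$ it also contains $\alpha^\circ$.

By (P1), each member differs in at most $q+1$ coordinates from the indicator of a half-space in dimension $q+2$, and this indicator has squared norm at most $2m$. Conditionally on the columns in $J$, Dudley's bound and Gaussian concentration give
$$\sup_{\alpha\in\mathcal H_J}|G_{\cdot j}^\top\alpha|=O_p(\sqrt n)\ \text{ for a fixed }j\notin J,\qquad\max_{j>q}\sup_{\alpha\in\mathcal H_J}|G_{\cdot j}^\top\alpha|\le\ell+O_p(\sqrt n). \tag{22}$$

Choose $\bar\lambda$ with $(\bar\lambda-\ell)/\sqrt n\to\infty$ more slowly than both sequences in the hypothesis. By (21) and (22), w.h.p. the restricted problem has, for every $\lambda\ge\bar\lambda$, a dual solution that strictly satisfies all the constraints with $j>q$. It is then dual optimal for the full problem. By complementary slackness, $\max_{j>q}\lambda_j\le\bar\lambda$.

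Consider a solution at $\bar\lambda+1$, with dual solution $\alpha$. It is supported in $\{1,\dots,q\}$, and is non-zero w.h.p. by (21). We first bound $\mathbf 1^\top\alpha$, which equals the optimal objective value. The hinge loss of a score is at least twice its average misclassification loss when the threshold is drawn uniformly from $[-1,1]$. Every linear rule has an expected number of errors of at least $2m\Phi(-\|\mu\|)$, and the error counts of linear rules in $q$ dimensions are uniformly within $O_p(\sqrt n)$ of their means. Hence
$$\mathbf 1^\top\alpha\ge4m\Phi(-\|\mu\|)-O_p(\sqrt n).$$
If $\beta_j=0$ for some $j\le q$, then (22) with $J=\{1,\dots,q\}\setminus\{j\}$ gives
$$\bar\lambda+1\ge|\mu_j\mathbf 1^\top\alpha+G_{\cdot j}^\top\alpha|\ge2\Phi(-\|\mu\|)|\nu_j|-O_p(\sqrt n).$$
By the choice of $\bar\lambda$, this has probability tending to zero. So $\min_{j\le q}\lambda_j\ge\bar\lambda+1$ w.h.p. ∎

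**Proof of Corollary 2.** For (a), condition on labels with $\Delta/\sqrt n\to\zeta>0$. Then
$$w\sim\zeta\sqrt{n\log n},\qquad|\nu_j|=\ell+\delta_j\sqrt{n\log n}+o(\sqrt n),$$
and $2\Phi(-\|\mu\|)|\nu_j|=|\nu_j|-O(\log p)$. Theorem 3 gives success if $\zeta<\|\delta\|$ and failure if $\zeta>\|\delta\|$. Since $\Delta^2/n\to\chi_1^2$ in distribution, (a) follows.

In (b), $\|\nu\|/w\to\|\mu\|/\mu_c(r)$. So $\Lambda\asymp n$ above the threshold, and $\Lambda=0$ eventually below it.

In (c), deletion leaves $m$, $\nu$ and $\ell$ unchanged and makes $w=0$. Then $\Lambda=\max_j|\nu_j|$, and Theorem 3(b) applies. ∎
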